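# A Short Proof, and a Correction, of Schennach's Convergence Rates for Nonparametric Regression with Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence rates in Theorem 2 of Schennach (2004), which concerns kernel regression on a variable observed through two noisy measurements. We work under her conditions on the errors, the moments and the decay of Fourier transforms. The proof does not linearize the estimator and needs only the inequalities of Hoeffding and Markov. It yields the theorem as stated except in two subcases: Case 3 when the kernel's Fourier transform is flat on only part of its support, and Case 4 with a kernel of finite order. Counterexamples show that the theorem is false in both. In both, we recover the stated rates, at the stated bandwidths, by cutting off the Fourier integral at a lower frequency.

**Keywords:** Errors-in-variables, Repeated measurements, Kotlarski's identity, Convergence rates.

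**JEL codes:** C14, C31

# 1 Introduction

## 1.1 Motivation

Two noisy measurements of a regressor suffice to estimate a regression function, even when the error distributions are unknown. Schennach (2004), hereafter S04, constructed such an estimator. Her Theorem 2, the main result on its accuracy, gives rates of convergence in four smoothness regimes. Its proof computes a Fréchet derivative and its covariance, bounds seven nonlinear remainders, and imports a uniform bound for empirical Fourier transforms with unbounded weights. It then balances bias against variance in each regime.

We replace these steps by one pointwise inequality for the estimator itself. It shows that, up to an explicit frequency, the stochastic error is no larger than the bound on the bias. The rates then follow by substitution.

The theorem cannot be proved exactly as printed, because in two subcases it is false. We prove it as printed everywhere else, give a counterexample in each of the two subcases, and prove corrected statements for both. The separate asymptotic normality theorem of S04, which requires five further assumptions, is not treated here. Proofs are collected in the Appendix.

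## 1.2 Background

The estimator rests on an identity of Kotlarski (1967), first used for density estimation by Li & Vuong (1998). Rates for density estimators of this type were later obtained by Bonhomme & Robin (2010), by Kurisu & Otsu (2022), who use a maximal inequality for the empirical characteristic function process, and by Chen & Zhang (2024). Song, Schennach & White (2015) obtain uniform rates in a related regression problem.

The work closest to ours in method is Comte & Kappus (2015). They also bound moments under the frequency integral, but for a density estimator with a regularized denominator and a clipped modulus, and under different assumptions.

Several of our ingredients are borrowed. Writing the estimated characteristic function as the true one times $e^w$, and bounding $|e^w-1|$, is standard in this literature. The centered variables that we average correspond to the linear moment restrictions of Kato, Sasaki & Ura (2018). The identification and bias calculations are essentially those of S04, and are proved again below.

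The simplification comes from two observations. First, only the denominator, an average of bounded variables, has to be controlled uniformly in the frequency. Every other random quantity is integrated, so its first moment suffices. Second, the error $w$ in the exponent need not vanish. It is enough that it be bounded in probability, and this is exactly what the bandwidth of Case 4 provides for a flat-top kernel.

# 2 Estimation Procedure

We observe $n$ iid copies of $(y,x,z)$, where

$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x,\qquad z=x^*+\Delta z,$$

and the unobserved scalar $x^*$ has density $f$.

**Assumption 1** $E[\Delta y\mid x^*,\Delta z]=E[\Delta x\mid x^*,\Delta z]=0$, and $\Delta z$ is independent of $x^*$.

**Assumption 2** $E[x^2]$, $E[y^2]$ and $E|z|$ are finite.

S04 assumes $E|xz|<\infty$ rather than $E|z|<\infty$. Her condition implies ours: it gives $E|x^*z|\le E|xz|<\infty$, so by independence $E|v+\Delta z|<\infty$ for some $v\neq0$.

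For any variable $a$, and for $k=0,1$, put

$$m_a(t)=E[ae^{itz}],\qquad \hat m_a(t)=\frac1n\sum_{j=1}^n a_je^{itz_j},\qquad q_a=\frac{m_a}{m_1},\qquad \hat q_a=\frac{\hat m_a}{\hat m_1},\qquad \phi_k(t)=E[y^ke^{itx^*}].$$

Thus $\phi_k$ is the Fourier transform of $g^kf$.

**Lemma 1** *Under Assumptions 1 and 2, if $m_1$ has no zeros, then $|m_1|\le|\phi_0|$ and*

$$iq_x=\frac{\phi_0'}{\phi_0},\qquad \phi_0(t)=\exp\Big(i\int_0^tq_x\Big),\qquad \phi_1=q_y\phi_0 .$$

Let $\kappa$ be the Fourier transform of a kernel $K$.

**Definition 1** *Let $\hat\phi_0(t)=\exp(i\int_0^t\hat q_x)$ and $\hat\phi_1=\hat q_y\hat\phi_0$. For a bandwidth $h$ and a cutoff $S\le T\equiv1/h$, set*

$$\hat M_k(\tilde x)=\frac1{2\pi}\int_{-S}^{S}\kappa(ht)\hat\phi_k(t)e^{-it\tilde x}\,dt,\qquad \hat g(\tilde x)=\frac{\hat M_1(\tilde x)}{\hat M_0(\tilde x)} .$$

The choice $S=T$ gives the estimator of S04, which we call the *original estimator*.

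# 3 Asymptotic Properties

## 3.1 Regularity Conditions

We write $a\preceq b$ if $a\le Cb$ for a constant $C$ free of $n$ and of the arguments of the functions involved. We write $a\asymp b$ if also $b\preceq a$. The following conditions are those of S04.

**Assumption 3** *The function $\kappa$ is bounded and vanishes outside $[-1,1]$, and one of the following holds.*

*(a) Finite order $\gamma_\kappa$: $\int K=1$, $\int v^jK(v)\,dv=0$ for $0<j<\gamma_\kappa$, and $\int v^{\gamma_\kappa}K(v)\,dv$ converges absolutely and is nonzero.*

*(b) Flat top: $\kappa(t)=1$ for $|t|<\bar\xi$, where $0<\bar\xi\le1$.*

**Assumption 4** *For $k=0,1$ and some $\gamma_r\ge0$,*

$$|\phi_0'(t)/\phi_0(t)|\preceq(1+|t|)^{\gamma_r},\qquad |\phi_k(t)|\preceq\Phi(t),\qquad |m_1(t)|\succeq\mu(t),$$

*where*

$$\Phi(t)=(1+|t|)^{\gamma_\phi}e^{\alpha_\phi|t|^{\beta_\phi}},\qquad \mu(t)=(1+|t|)^{\gamma_m}e^{\alpha_m|t|^{\beta_m}},$$

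*with $\alpha_\phi,\alpha_m\le0$ and $\beta_\phi,\beta_m\ge0$. A constant exponential factor is recorded as $\alpha=\beta=0$.*

Lemma 1 gives $\mu\preceq\min\{1,\Phi\}$, so $\beta_\phi\le\beta_m$. The rates involve two triples of constants. The first is

$$(\alpha_b,\beta_b,\gamma_b)=\begin{cases}(\alpha_\phi\bar\xi^{\beta_\phi},\ \beta_\phi,\ \gamma_\phi+1)&\text{flat top},\\ (0,\ 0,\ -\gamma_\kappa)&\text{finite order},\ \alpha_\phi<0,\\ (0,\ 0,\ \min\{j\in\mathbb Z:j\ge-\gamma_\kappa,\ j>\gamma_\phi+1\})&\text{finite order},\ \alpha_\phi=0.\end{cases}$$

The second is

$$\alpha_v=\alpha_\phi1\{\beta_\phi=\beta_m\}-\alpha_m,\qquad\beta_v=\beta_m,\qquad\gamma_v=2+\gamma_\phi-\gamma_m+\gamma_r .$$

Since $\mu\preceq\Phi$, we have $\alpha_v\ge0$, and $\gamma_v\ge2$ when $\beta_m=0$. Finally, let

$$B(T)=T^{\gamma_b}\exp(\alpha_bT^{\beta_b}),\qquad \lambda_n(t)=n^{-1/2}(1+t)^{1+\gamma_r}/\mu(t).$$

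**Assumption 5** *Either $\beta_b>0$ or $\gamma_b<0$, and $f(\tilde x)>0$ at the point of evaluation.*

The first part holds in all four cases of the theorem of S04. It makes $\Phi$ integrable, so $f$ and $gf$ have bounded continuous versions given by Fourier inversion. We use these versions, so that $g(\tilde x)$ is the target denoted $g(\tilde x,0)$ in S04.

## 3.2 Rate of Convergence in Probability

The derivation has three steps: we control the denominator, bound the stochastic error, and bound the bias. The first two require the cutoff to grow slowly enough.

**Definition 2** *A sequence $S_n\to\infty$ is admissible if*

$$S_n^{1+\gamma_r-\gamma_m}=O(\sqrt n)\ \text{ when }\beta_m=0,\qquad \limsup_n\frac{S_n^{\beta_m}}{\ln n}<\frac1{2|\alpha_m|}\ \text{ when }\beta_m>0 .$$

In either case, substitution gives, for some $\delta>0$,

$$\lambda_n(S_n)=O(1),\qquad \mu(S_n)\succeq n^{\delta-1/2},\qquad S_n=O(\sqrt n).\tag{1}$$

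**Step 1:** The denominator.

**Lemma 2** *If $E|z|<\infty$, then $\sup_{|t|\le n}|\hat m_1(t)-m_1(t)|=O_p(\sqrt{\ln n/n})$.*

**Step 2:** The stochastic error.

**Lemma 3** *Under Assumptions 1, 2 and 4, if $S_n$ is admissible, then for $k=0,1$,*

$$\int_{-S_n}^{S_n}|\hat\phi_k-\phi_k|=O_p\big(\lambda_n(S_n)\,S_n\Phi(S_n)\big).$$

**Step 3:** The bias.

**Lemma 4** *Under Assumptions 3–5, for large $T$,*

$$\int_T^\infty\Phi\preceq T\Phi(T)\preceq B(T),\qquad \int|1-\kappa(t/T)|\,\Phi(t)\,dt\preceq B(T).$$

Because $\lambda_n(S_n)$ is bounded, the stochastic error is no larger than the bound for the truncated tail. One statement therefore covers all regimes.

**Theorem 1** *Under Assumptions 1–5, if $S_n\le T_n=1/h_n$ and $S_n$ is admissible, then*

$$\hat g(\tilde x)-g(\tilde x)=O_p\big(B(T_n)+S_n\Phi(S_n)\big).$$

*In particular, the original estimator has error $O_p(B(T_n))$ whenever $T_n$ is admissible. Both bounds are uniform on any set where $f$ is bounded away from zero.*

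Table 1 lists the bandwidths and rates asserted in Theorem 2 of S04.

**Table 1: Bandwidths and rates.**

| Case | Regime | $1/h_n$ | Rate |
|---|---|---|---|
| 1 | $\beta_v>\beta_b>0$ | $\big(C_1\ln n+C_2(\ln n)^{\beta_b/\beta_v}\big)^{1/\beta_v}$ | $\exp\big((\alpha_b+\epsilon)(\frac{\ln n}{2\alpha_v})^{\beta_b/\beta_v}\big)$ |
| 2 | $\beta_v>\beta_b=0,\ \gamma_b<0$ | $(C_1\ln n+C_2\ln\ln n)^{1/\beta_v}$ | $(\ln n)^{\gamma_b/\beta_v}$ |
| 3 | $\beta_v=\beta_b>0$ | $C_1(\ln n)^{1/\beta_b}$ | $n^{\alpha_b/(2\alpha_v-2\alpha_b)+\epsilon}$ |
| 4 | $\beta_v=\beta_b=0,\ \gamma_b<0$ | $C_1n^{1/(2\gamma_v-2\gamma_b)}$ | $n^{\gamma_b/(2\gamma_v-2\gamma_b)}$ |

**Theorem 2** *Let Assumptions 1–5 hold, and let $\epsilon>0$ and $C_2$ be given. For a suitable $C_1>0$, the bandwidth of Table 1 makes $\hat g(\tilde x)-g(\tilde x)$ of the order in probability shown there:*

*(i) for the original estimator, in Cases 1 and 2, in Case 3 with $\bar\xi=1$, and in Case 4 with a flat-top kernel;*

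*(ii) in Case 3 with $\bar\xi<1$, for the cutoff $S_n=C_3(\ln n)^{1/\beta_m}$ with a suitable $C_3>0$;*

*(iii) in Case 4 with a finite-order kernel, for the cutoff $S_n=C_1n^{1/(2+2\gamma_r-2\gamma_m)}$.*

*In (ii) and (iii), the original estimator with $1/h_n=S_n$ attains the rates $n^{\alpha_b/(2|\alpha_m|)+\epsilon}$ and $n^{\gamma_b/(2+2\gamma_r-2\gamma_m)}$, respectively.*

S04 calls the bandwidths of Table 1 optimal because they balance her two upper bounds. Neither her proof nor ours gives a minimax lower bound.

# 4 Examples

S04 asserts the rates of Table 1 for the original estimator in subcases (ii) and (iii) as well. The gap lies in the check that the remainder is negligible. In the manuscript of March 8, 2004, Equation (225) replaces $\alpha_b$ by $\alpha_\phi$, which is valid only for $\bar\xi=1$. Equation (237) rests on a sign error. The second slip affects all of Case 4, and part (i) above repairs it for flat-top kernels. We now show that no repair is possible in the other two subcases.

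In both examples $z=x^*$, and $\Delta x$ and $\Delta y$ are standard normal, independent of each other and of $z$. The characteristic function of $z$ is

$$m(t)=\tfrac12p(t)+\tfrac12\big(1+|t|+t^2/3\big)e^{-|t|},$$

with $p$ specified below. The second component corresponds to the density $\frac8{3\pi}(1+v^2)^{-3}$. We take $g=\varphi/f$, with $\varphi$ the standard normal density, so that $\phi_1(t)=e^{-t^2/2}$. We evaluate at $\tilde x=0$.

**Example 1 (Case 3).** Let

$$p(t)=\exp\big(1-(1+t^2)^{1/16}\big),\qquad\kappa(t)=\min\{1,\,2(1-|t|)_+\}.$$

Here $p$ is completely monotone in $t^2$, so it is the characteristic function of a normal scale mixture. The constants are $\alpha_\phi=\alpha_m=-1$, $\beta_\phi=\beta_m=1/8$, $\gamma_\phi=\gamma_m=\gamma_r=0$ and $\bar\xi=1/2$. Table 1 gives $T_n=C_1(\ln n)^8$ and the rate $n^{-1/2+\epsilon}$.

**Example 2 (Case 4).** Let

$$p(t)=(1+t^2)^{-26},\qquad \kappa(t)=(1-t^{50})_+^{52}.$$

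Here $p$ corresponds to a sum of 26 Laplace variables. The kernel has order 50, since $\kappa(t)=1-52t^{50}+\cdots$ and $K(v)=O(|v|^{-52})$. The constants are $\gamma_\phi=\gamma_m=-52$, $\gamma_r=0$, $\gamma_v=2$ and $\gamma_b=-50$. Table 1 gives $T_n=C_1n^{1/104}$ and the rate $n^{-50/104}$.

In both examples $m$ is positive, even and strictly decreasing on $[0,\infty)$, and

$$m\asymp p,\qquad |m'|\preceq m,\qquad E[z^4]<\infty,\qquad f(v)\succeq(1+v^2)^{-3}.\tag{2}$$

Hence $g$ is bounded, and all the assumptions of Theorem 2 of S04 hold. The large exponents only serve to shorten the proof.

**Theorem 3** *For every $C_1>0$, the error of the original estimator at $0$, with the bandwidth of Table 1, is not $O_p(n^{-0.49})$ in Example 1 and is not $O_p(n^{-50/104})$ in Example 2.*

The failure arises because, at high frequencies, the exponent defining $\hat\phi_0$ acquires a large random real part.

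# 5 Conclusion

Under the assumptions of S04, one multiplicative error bound gives the rate of the estimator for every admissible cutoff. This proves her rate theorem outside two subcases. In those subcases the printed rates can fail, and a lower cutoff restores them. We have not determined which particular designs in these subcases attain the printed rates without the lower cutoff.

# A Proofs

**Proof of Lemma 1.** Let $\psi(t)=E[e^{it\Delta z}]$. Conditioning on $(x^*,\Delta z)$ and using independence gives

$$m_1=\phi_0\psi,\qquad m_x=-i\phi_0'\psi,\qquad m_y=\phi_1\psi .$$

Divide by the first identity, and solve $\phi_0'=iq_x\phi_0$ with $\phi_0(0)=1$. ∎

**Proof of Lemma 2.** By Hoeffding (1963), an average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $u$ with probability at most $2e^{-nu^2/2}$. Apply this with $u=3\sqrt{\ln n/n}$ to the real and imaginary parts of $\hat m_1(j/n)$, for the integers $|j|\le n^2$. With probability $1-O(n^{-5/2})$, we have $|\hat m_1-m_1|\le2u$ at all these points. The function $\hat m_1-m_1$ has Lipschitz constant at most $n^{-1}\sum|z_j|+E|z|=O_p(1)$, so passing to intermediate points adds $O_p(1/n)$. ∎

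**Proof of Lemma 3.** Write $S=S_n$. By conjugate symmetry it suffices to consider $t\in[0,S]$.

Each of $H=1/\mu$ and $H=\Phi/\mu$ is continuous, bounded away from zero, and eventually monotone, as its logarithmic derivative shows. It is therefore either bounded or eventually increasing. In both cases,

$$H(s)\preceq H(t)\quad\text{for }0\le s\le t.\tag{3}$$

By (1), (3) and Lemma 2, the event $\mathcal E=\{|\hat m_1|\ge|m_1|/2\text{ on }[0,S]\}$ has probability tending to one.

For $a=x,y$, define

$$r_a=\frac{|\hat m_a-q_a\hat m_1|}{|m_1|},\qquad D(t)=2\int_0^tr_x .$$

The function $\hat m_a-q_a\hat m_1$ is the average of the iid variables $(a_j-q_a(t))e^{itz_j}$, which have mean zero. Bounding its first absolute moment by its standard deviation gives

$$E[r_a(t)]\preceq n^{-1/2}\,(1+|q_a(t)|)/\mu(t).$$

Since $|q_x|\preceq(1+t)^{\gamma_r}$ and $q_y\phi_0=\phi_1$, it follows, using (3), that

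$$E[D(t)]\preceq\lambda_n(t),\qquad |\phi_0(t)|\,E[r_y(t)]\preceq\Phi(t)\lambda_n(t).\tag{4}$$

On $\mathcal E$ we have $|\hat q_a-q_a|\le2r_a$. Thus $\hat\phi_0=\phi_0e^w$, where $w(t)=i\int_0^t(\hat q_x-q_x)$ satisfies $|w(t)|\le D(t)\le D(S)$. For $k=0,1$,

$$\hat\phi_k-\phi_k=\phi_k(e^w-1)+k\,\phi_0e^w(\hat q_y-q_y),$$

and $|e^w-1|\le|w|e^{|w|}$ gives

$$|\hat\phi_k-\phi_k|\le e^{D(S)}\big(|\phi_k|\,D+2|\phi_0|\,r_y\big).\tag{5}$$

By (1), (4) and Markov's inequality, $e^{D(S)}=O_p(1)$. By (3) and (4), the integral over $[0,S]$ of the term in parentheses has expectation

$$\preceq\int_0^S\Phi\lambda_n\preceq S\,\Phi(S)\lambda_n(S).$$

Markov's inequality completes the proof. ∎

**Proof of Lemma 4.** For $T,u\ge1$ and $\beta\ge0$ we have $(Tu)^\beta\ge T^\beta+u^\beta-1$. Hence $\Phi(Tu)\preceq\Phi(T)\Phi(u)$, and

$$\int_T^\infty\Phi=T\int_1^\infty\Phi(Tu)\,du\preceq T\Phi(T).$$

The inequality $T\Phi(T)\preceq B(T)$ is immediate from the definition of $(\alpha_b,\beta_b,\gamma_b)$.

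For a flat-top kernel, the last integral in the lemma is $\preceq\int_{\bar\xi T}^\infty\Phi\preceq T\Phi(\bar\xi T)\asymp B(T)$. For a finite-order kernel, Taylor's formula gives $|1-\kappa(u)|\preceq\min\{1,|u|^{\gamma_\kappa}\}\le|u|^{-\gamma_b}$. The integral is then $\preceq T^{\gamma_b}\int|t|^{-\gamma_b}\Phi(t)\,dt$. The last factor is finite because $\alpha_\phi<0$ or $\gamma_b>\gamma_\phi+1$. ∎

**Proof of Theorem 1.** By Fourier inversion,

$$\sup_v|\hat M_k(v)-g(v)^kf(v)|\preceq\int_{|t|\le S_n}|\hat\phi_k-\phi_k|+\int_{|t|>S_n}\Phi+\int|1-\kappa(h_nt)|\,\Phi(t)\,dt .$$

By (1) and Lemmas 3 and 4, this is $O_p(B(T_n)+S_n\Phi(S_n))=o_p(1)$. Now use

$$\hat g-g=\frac{(\hat M_1-gf)-g\,(\hat M_0-f)}{\hat M_0},$$

noting that $g$ is bounded wherever $f$ is bounded away from zero. For $S_n=T_n$, use $T\Phi(T)\preceq B(T)$. ∎

**Proof of Theorem 2.** We substitute in Theorem 1. Let $\theta<1$ be close to $1$.

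*Cases 1 and 2.* Take $C_1=\theta/(2|\alpha_m|)$, so that $T_n$ is admissible. In Case 1, $\alpha_v=|\alpha_m|$ and

$$\ln B(T_n)=\big(\alpha_b\theta^{\beta_b/\beta_v}+o(1)\big)\big(\ln n/(2\alpha_v)\big)^{\beta_b/\beta_v}.$$

In Case 2, $B(T_n)\asymp(\ln n)^{\gamma_b/\beta_v}$.

In the other two cases we use the fact that $u\mapsto u/(v-u)$ is nondecreasing on $u<0$ when $v\ge0$.

*Case 3.* Take

$$T_n^{\beta_b}=\frac{\theta\ln n}{2\alpha_v-2\alpha_b},\qquad S_n^{\beta_b}=\frac{\theta\ln n}{2\alpha_v-2\alpha_\phi}=\frac{\theta\ln n}{2|\alpha_m|}.$$

Then $S_n$ is admissible. Since $\alpha_\phi\le\alpha_b$, we have $S_n\le T_n$, with equality if $\bar\xi=1$. Moreover,

$$S_n\Phi(S_n)=n^{\theta\alpha_\phi/(2\alpha_v-2\alpha_\phi)+o(1)}\le n^{\theta\alpha_b/(2\alpha_v-2\alpha_b)+o(1)}=B(T_n).$$

*Case 4.* Put $\gamma=\gamma_\phi+1\le\gamma_b$ and take

$$T_n=C_1n^{1/(2\gamma_v-2\gamma_b)},\qquad S_n=C_1n^{1/(2\gamma_v-2\gamma)}.$$

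Since $\gamma_v-\gamma=1+\gamma_r-\gamma_m$, the cutoff is admissible. We have $S_n\le T_n$, with equality for a flat-top kernel, and

$$S_n\Phi(S_n)\asymp n^{\gamma/(2\gamma_v-2\gamma)}\le n^{\gamma_b/(2\gamma_v-2\gamma_b)}\asymp B(T_n).$$

The final assertion of the theorem is the bound $O_p(B(S_n))$ for the original estimator with bandwidth $1/S_n$. ∎

This completes the proof of the rates. The remainder concerns only the counterexamples.

**Proof of Theorem 3.** Write $T=T_n$ and $h=1/T$. In both examples $T\succeq(\ln n)^8$ and $T^{52}\preceq\sqrt n$.

Consider first Example 1 with $C_1^{1/8}<1/2$. Then $T$ is admissible, so Lemma 3 and Fourier inversion give

$$2\pi\big(\hat M_1(0)-g(0)\hat M_0(0)\big)=\int(1-\kappa(ht))\big(g(0)m(t)-e^{-t^2/2}\big)\,dt+O_p(T^2/\sqrt n).$$

For large $n$ the integrand is nonnegative, and $1-\kappa(ht)\ge1/2$ for $t\ge3T/4$. The integral is therefore $\succeq m(3T/4)\succeq n^{-0.483}$. Since $\hat M_0(0)\to f(0)$ in probability, the error is not $O_p(n^{-0.49})$.

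In every other case $\sqrt n\,m(T)=O(1)$. We show that then

$$\liminf_nP\big(|\hat g(0)-g(0)|>T^{-28}\big)\ge1/2,\tag{6}$$

which contradicts both asserted rates. An undefined estimator counts as a failure.

Since $x=z+\Delta x$, we have $i\hat q_x=\hat m_1'/\hat m_1+i\hat q_{\Delta x}$. Hence $\hat\phi_0=\hat m_1e^G$ and $\hat\phi_1=\hat m_ye^G$, where $G(t)=i\int_0^t\hat q_{\Delta x}$. Put

$$F(t)=\kappa(ht)e^{G(t)},\qquad A=\max|F|,\qquad L(v)=\int F(t)e^{itv}dt .$$

The function $L$ is real, because $F(-t)=\overline{F(t)}$, and $\hat g(0)=\sum y_jL(z_j)/\sum L(z_j)$. Given all the $z_j$ and $\Delta x_j$, the estimator is thus normal with variance

$$\tau^2=\frac{\sum_jL(z_j)^2}{\big(\sum_jL(z_j)\big)^2}.$$

We bound $\tau$ from below. Bounds on random quantities in what follows hold outside events whose probability tends to zero.

*(a) Bounds on $G$.* For $a=z,\Delta x$, the fundamental theorem of calculus, Markov's inequality and (2) give

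$$\sup_{[0,T]}|\hat m_a-m_a|\le|\hat m_a(0)-m_a(0)|+\int_0^T|\hat m_{az}-m_{az}|=O_p(T/\sqrt n).\tag{7}$$

Note that $m_{\Delta x}=0$ and $\hat m_1'=i\hat m_z$. Let $J=\{t\in[0,T]:\sqrt n\,m(t)\le T^2\}$. This is an interval ending at $T$ whose left endpoint tends to infinity.

On $[0,T]\setminus J$, Lemma 2 gives $\sqrt n|\hat m_1|\ge T^2/2$. By (7), $G'=O_p(1/T)$ and $G=O_p(1)$ uniformly there. On $J$, Lemma 2, (2) and (7) give

$$\sqrt n|\hat m_1|\le2T^2,\qquad \sqrt n|\hat m_1'|\le CT^2.\tag{8}$$

For a lower bound on $J$ we use the Berry–Esseen theorem in the plane (Bentkus (2003)). For iid vectors $X_j\in\mathbb R^2$ with mean zero and identity covariance, it states that the law of $n^{-1/2}\sum X_j$ differs from the standard normal law by at most $C'E|X_1|^3/\sqrt n$ on every convex set, with $C'$ an absolute constant.

The covariance matrix of $(\cos tz,\sin tz)$ tends to half the identity as $t\to\infty$. So, uniformly in $t\in J$,

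$$P\big(\sqrt n|\hat m_1(t)|\le2T^{-4}\big)\preceq T^{-8}+n^{-1/2}.$$

Take a union bound over a grid in $J$ of mesh $T^{-6}/C$, which has $O(T^7)$ points. With (8), this gives $\sqrt n|\hat m_1|\ge T^{-4}$ throughout $J$. By (7),

$$|G'|\le T^6\quad\text{on }[0,T].\tag{9}$$

*(b) $A\ge n$ with probability at least $1/2-o(1)$.* Define $s>0$ by $\sqrt n\,m(s)=\ln n$. Then $s\succeq(\ln n)^8$. Also $s\le T-1$ for large $n$, because $m(T-1)\preceq m(T)$. By Lemma 2, $\hat m_1/m=1+o_p(1)$ uniformly on $[0,s]$. Now

$$\operatorname{Re}G(s)=-\frac1n\sum_j\Delta x_j\,b_j,\qquad b_j=\operatorname{Im}\int_0^s\frac{e^{itz_j}}{\hat m_1(t)}\,dt .$$

Let $I=\int_0^sdt/m(t)$. If $z_j\in[1/s,2/s]$, then $\sin(tz_j)$ is nonnegative on $[0,s]$ and at least $\sin(1/2)$ on $[s/2,s]$. Since $1/m$ increases,

$$b_j\ge\big(\tfrac12\sin\tfrac12-o_p(1)\big)I\ge I/5$$

simultaneously for all such $j$. By (2), the number of such $j$ is $\succeq n/s$. In both examples $m(s-s^{7/8})\asymp m(s)$, so $I\succeq s^{7/8}/m(s)$.

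Given the $z_j$, the variable $\operatorname{Re}G(s)$ is therefore centered normal with standard deviation

$$\succeq\frac{I}{\sqrt{ns}}\succeq\frac{s^{3/8}}{\ln n}\succeq(\ln n)^2 .$$

It exceeds $2\ln n$ with probability tending to $1/2$. Since $\kappa(hs)\ge T^{-52}\succeq n^{-1/2}$, the claim follows. From now on we work on $\{A\ge n\}$.

*(c) The denominator of $\tau^2$.* Splitting the integral according to whether $|t|\in J$, and using (a),

$$\Big|\frac1n\sum_jL(z_j)\Big|=\Big|\int F\hat m_1\Big|\le O_p(T)+\frac{4AT^3}{\sqrt n}\le\frac{5AT^3}{\sqrt n}.$$

*(d) The numerator of $\tau^2$.* Let $t_*\ge0$ maximize $|F|$. By (a), $t_*\in J$, so $t_*\ge1$. On the interval $[t_*-T^{-6}/3,\,t_*]$ we have $\kappa(ht)\ge\kappa(ht_*)$ and, by (9), $|G(t)-G(t_*)|\le1/3$. Hence $\operatorname{Re}[F(t)/F(t_*)]\ge1/2$ there. Elsewhere it is at least $-1$.

Let $c$ be the midpoint of this interval and $R=T^7$. Then

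$$\frac1{2\pi}\int_{-R}^R\Big(1-\frac{|v|}R\Big)L(v)e^{-icv}dv=\int F(t)\,\frac{1-\cos R(t-c)}{\pi R(t-c)^2}\,dt .$$

The Fejér kernel on the right is a probability density with mass $O(1/T)$ outside the interval. The right side thus has modulus at least $A/3$, and so $\int_{-R}^R|L|\ge2A$. By (2) and the Cauchy–Schwarz inequality,

$$\int L^2f\succeq A^2R^{-7}=A^2T^{-49}.$$

Finally, by Lemma 2,

$$\Big|\frac1n\sum_jL(z_j)^2-\int L^2f\Big|=\Big|\iint F(t)\overline{F(t')}\,(\hat m_1-m)(t-t')\,dt\,dt'\Big|\le A^2T^2\,O_p\big(\sqrt{\ln n/n}\big).$$

This is $A^2o_p(T^{-49})$, so $n^{-1}\sum L(z_j)^2\succeq A^2T^{-49}$.

Parts (b)–(d) give $\tau^2\succeq T^{-55}$ with probability at least $1/2-o(1)$. A normal variable with such a variance falls in any given interval of length $2T^{-28}$ with probability $O(T^{-1/2})$. This proves (6). ∎
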